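\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{assumption}[theo]{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theo]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
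\newcommand{\bv}{\mathrm{BV}}
\DeclareMathOperator{\Ran}{Im}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}

\title[Saturation under generic designs]{Saturation of Spectral Regularization Under Generic Designs in Statistical Inverse Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In statistical inverse learning, regularity is expressed by a source condition of order $r$ relative to the unknown design distribution. For large $r$, methods of high qualification, such as gradient descent or spectral cut-off, converge faster than Tikhonov regularization. We prove that this advantage does not survive an arbitrarily small uniform perturbation of the design density. For a very general operator and a generic perturbation, every nonzero target of order $r>1/2$ drops to order exactly $1/2$, and one perturbation does this for all targets at once. Under polynomial eigenvalue decay, no low-pass spectral method then has a better convergence exponent than Tikhonov regularization, in the direct or in the inverse problem, even if its filter is chosen by an oracle which sees the data and the target. We obtain weak and strong lower rates with matching upper rates. For Sobolev kernels, we determine exactly how much of the target's smoothness these methods can use when the design density is H\"older continuous.
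\end{abstract}

\maketitle

\section{Introduction}

\subsection{Setting}
An unknown element $f$ of a Hilbert space $\h$ is to be recovered from the observations
\begin{equation}\label{eq:model}
Y_i=(Af)(X_i)+\eps_i\,,\qquad i=1,\ldots,n\,.
\end{equation}
Here $A$ is a known linear operator taking values in a space of functions on $\X$, the $\eps_i$ are noise variables, and the points $X_i$ are i.i.d.\ from an unknown distribution $\nu$, the \emph{design}. Let $B_\nu$ be the operator on $\h$ defined by $\inner{B_\nu f,f}=\norm{Af}_{L^2(\nu)}^2$. The error of an estimate $\hat f$ is measured by $\norm{B_\nu^s(\hat f-f)}$, $s\in[0,\frac12]$. The value $s=0$ gives the inverse (reconstruction) problem, and $s=\frac12$ the direct (prediction) problem of kernel regression.

Suppose that the eigenvalues of $B_\nu$ decay like $j^{-b}$ and that $f$ satisfies the \emph{source condition} $f\in\Ran B_\nu^r$. Blanchard and M\"ucke \cite{BM} proved that a spectral regularization method of qualification at least $r+s$ attains the minimax rate
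\begin{equation}\label{eq:rate}
a_n(r):=n^{-\vartheta(r)}\,,\qquad \vartheta(r):=\frac{b(r+s)}{2br+b+1}\,.
\end{equation}
Tikhonov regularization has qualification one and stops improving at $r+s=1$, which is called \emph{saturation}. Gradient descent and spectral cut-off have no such limit. This is the usual statistical argument in their favor.

The source condition, however, is a joint property of the target and of a distribution over which the learner has no control. The discussion in \cite{BM} ends by asking why the regularity of $f$ should depend on $\nu$, and how it relates to ordinary smoothness. We address this question by keeping $A$ and $f$ fixed and letting the design vary.

\subsection{Overview of the results}
Fix a reference design $\nu_0$, and consider designs whose density with respect to $\nu_0$ is bounded above and below. They all have the same eigenvalue decay, equivalent error norms, and the same source conditions up to order $\frac12$. Our main result is that generically \emph{nothing} remains beyond this order. If $r(f,\nu)$ is the supremum of the orders of the source conditions satisfied by $f$, then for a generic such $\nu$,
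\[
r(f,\nu)=\min\big(r(f,\nu_0),\tfrac12\big)\qquad\text{for all $f\neq0$ with } r(f,\nu_0)\neq\tfrac12\,.
\]
This holds, for instance, whenever $\nu_0$ has no atoms and $\Ran A$ is dense in $L^2(\nu_0)$.

We show that this loss governs the actual error, and not only the known upper bounds. Even with a filter selected by an oracle, the convergence exponent is exactly $\vartheta(r(f,\nu))$. Hence, for a generic design, Tikhonov regularization has the best exponent among all low-pass spectral methods. Under a mild condition on the eigenfunctions, the lower rate $a_n(\frac12)$ holds at \emph{every} large sample size. It holds up to a constant if the perturbation may depend on $n$, and up to a logarithmic factor for a single random perturbation and all smooth targets.

As an illustration, take the differentiation problem of \cite{BM} and the target $f(x)=\cos\pi x$. Under the uniform design, gradient descent has error $O(n^{-1/2+\eta})$ for every $\eta>0$. Yet there is a design density with values in $[0.99,1.01]$ for which, up to logarithms, no low-pass method reconstructs $f$ faster than $n^{-1/5}$ or predicts faster than $n^{-2/5}$.

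Smoother densities postpone the phenomenon but do not remove it. For a Sobolev kernel of order $m$ and a generic density of H\"older class $C^\gamma$, spectral methods use the smoothness of $Af$ up to order $2m+\gamma$ and no further.

\subsection{Related work}
Upper rates for general spectral methods under source conditions are given in \cite{BPR,BM,DFH,LRRC}, and for Tikhonov regularization in \cite{CDV}. Li, Zhang and Lin \cite{LZL} proved that Tikhonov regularization does saturate in prediction norm. Li, Gan, Shi and Lin \cite{LGSL} computed exact learning curves for analytic filters with a priori parameters. In these works the design is fixed and saturation is caused by finite qualification, so gradient methods escape it; see \cite{CCL} for a recent statement of this. The obstruction found here applies equally to methods of infinite qualification.

Two designs appear together in the literature on covariate shift. Unweighted Tikhonov regularization is optimal over a ball of the reproducing kernel space when the density ratio is bounded \cite{MPW}. For higher orders, one either weights the data by the known or estimated ratio \cite{Giz,FGS,LFSG}, or imposes the source condition relative to the sampling design, as in the theorem of \cite{FGS} on unweighted methods. Our results show that, for $r>\frac12$, the latter hypothesis cannot be replaced by a source condition relative to the test distribution. Generically, the two hypotheses hold together only for $f=0$. Table~\ref{ta:1} gives a summary.

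\begin{table}[ht]
{\small
\begin{tabular}{|l|c|c|c|}
\hline
& Regularity relative to & Method & Result\\
\hline
Blanchard, M\"ucke \cite{BM} & sampling design & qualification $\geq r+s$ & upper, $a_n(r)$\\
\hline
Li, Zhang, Lin \cite{LZL} & sampling design & Tikhonov, $s=\frac12$ & lower, $a_n(\frac12)$\\
\hline
Fan, Guo, Shi \cite{FGS} & another design & known weights, $s=\frac12$ & upper, $a_n(r)$\\
\hline
This paper & another design & any low-pass filter & lower, $a_n(\frac12)$\\
\hline
\end{tabular}}
\medskip
\caption{\label{ta:1}Rates for targets of order $r>\frac12$, up to factors $n^{o(1)}$.}
\end{table}

Several ingredients have classical precedents. The invariance of source conditions up to order $\frac12$ follows from the Heinz inequality, and their description by interpolation is well known \cite{SS}. Converse theorems deducing regularity from rates exist for deterministic noise and for white noise \cite{Neu,HW}; Theorem~\ref{th:converse} is a counterpart for random design and oracle filters. Controlling a family of filters through partial sums is familiar from ordered smoothers \cite{Kneip}. The bias of the Nadaraya--Watson estimator is known to involve the smoothness of the design density \cite{Fan}, and that of smoothing splines is limited by boundary conditions \cite{RR}. Finally, the trivial intersection of source spaces is reminiscent of von Neumann's theorem on operator ranges \cite{FW}, where an arbitrary unitary map is available. Here only the density may be changed. We are not aware of an earlier result showing that saturation is forced by the design for general operators and every target.

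Section~\ref{se:not} fixes the notation and the class of methods. The theorems are stated in Section~\ref{se:main} and discussed in Section~\ref{se:disc}. Section~\ref{se:lower} proves a lower rate for a given design, and Section~\ref{se:design} constructs the perturbations. Two technical lemmata are proved in the Appendix.

\section{Notation and Preliminaries}\label{se:not}

\subsection{Operators and designs}
Let $\X$ be a standard Borel space and $\h$ a real separable Hilbert space. As in \cite{BM}, we assume that $(Af)(x)=\inner{f,F_x}$ for a bounded measurable map $x\mapsto F_x\in\h$, and we normalize so that $\norm{F_x}\leq1$. The associated kernel is $K(x,x')=\inner{F_x,F_{x'}}$, and $B_\nu=\int F_x\otimes F_x\,\nu(dx)$.

Fix a probability measure $\nu_0$. The norm and inner product of $L^2(\nu_0)$ carry the subscript $2$. Let $S$ be $A$ regarded as an operator into $L^2(\nu_0)$, and put $B:=S^\star S=B_{\nu_0}$. The component of $f$ in $\ker B$ is not identifiable, so we replace $\h$ by $(\ker B)^\perp$ and assume that $B$ is injective. Let $E$ be the closure of $\Ran S$ in $L^2(\nu_0)$, let $P_E$ be the orthogonal projection onto it, and put $L:=SS^\star$. The eigenpairs of $B$ are $(\mu_j,e_j)$, with $\mu_j$ nonincreasing. The functions $\psi_j:=\mu_j^{-1/2}Se_j$ form an orthonormal basis of $E$.

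The designs we consider are indexed by the open cone
\[
\DD:=\{p\in L^\infty(\nu_0):\essinf p>0\}\,,\qquad d\nu_p:=\frac{p\,d\nu_0}{\int p\,d\nu_0}\,.
\]
We write $B_pf:=S^\star(p\,Sf)$, so that $B_{\nu_p}=B_p/\int p\,d\nu_0$. A property holds for \emph{generic} $p$ if it holds on a countable intersection of dense open sets. By Baire's theorem, it then holds on a dense set. The source sets and the \emph{source exponent} are
\[
\Omega_\nu(r,R):=\{B_\nu^rh:\norm h\leq R\}\,,\qquad r(f,\nu):=\sup\{r\geq0:f\in\Ran B_\nu^r\}\,.
\]

\subsection{Statistical model and assumptions}
In \eqref{eq:model}, the $\eps_i$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of the design points. The parameters $\sigma>0$ and $s\in[0,\frac12]$ are fixed throughout. Each theorem specifies which of the following assumptions it uses.

\begin{assumption}[Eigenvalue decay]\label{as:eig}
There are $b>1$ and $\alpha,\beta>0$ such that $\alpha j^{-b}\leq\mu_j\leq\beta j^{-b}$ for all $j\geq1$.
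\end{assumption}

\begin{assumption}[Diffuseness]\label{as:weak}
For every nonzero $v\in E$, there is a weakly null sequence of unit vectors $\Psi_k\in E$ with $\inf_k\int|v\Psi_k|\,d\nu_0>0$.
\end{assumption}

\begin{assumption}[Strong diffuseness]\label{as:strong}
For every nonzero $v\in E$,
\[
\omega(v):=\liminf_{N\to\infty}\int|v|\Big(\frac1N\sum_{j\leq N}\psi_j^2\Big)^{1/2}d\nu_0>0\,.
\]
\end{assumption}

\begin{example}
Assumption~\ref{as:weak} holds whenever $\nu_0$ has no atoms and $E=L^2(\nu_0)$, in particular for all universal kernels with a nonatomic design. Indeed, one can multiply $v/\norm v_2$ by a sequence of independent symmetric signs defined on $(\X,\nu_0)$.
\end{example}

\begin{example}
In the differentiation problem, $\h$ consists of the centered functions in $L^2[0,1]$, $(Af)(x)=\int_0^xf$, and $\nu_0$ is uniform. Then $b=2$ and $\psi_j(x)=\sqrt2\sin\pi jx$. Since $N^{-1}\sum_{j\leq N}\psi_j^2\to1$ a.e., all three assumptions hold.
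\end{example}

\begin{example}
Let $K$ be continuous, and let $K$ and $\nu_0$ be invariant under a compact group acting transitively. This covers convolutions on a torus and dot-product kernels on a sphere. The sum of the $\psi_j^2$ over a full eigenspace is then constant. Under Assumption~\ref{as:eig}, the eigenspaces with eigenvalue larger than $\mu_N$ have total dimension at least $(\alpha/\beta)^{1/b}N-1$, so Assumption~\ref{as:strong} holds.
\end{example}

\subsection{Regularization}
For a sample $\z=(\x,\y)$, put $B_\x:=\frac1n\sum_iF_{x_i}\otimes F_{x_i}$ and $S_\x^\star\y:=\frac1n\sum_iy_iF_{x_i}$. A \emph{filter} $g:[0,1]\to\R$ defines the estimator
\[
f_\z^g:=g(B_\x)S_\x^\star\y\,.
\]
We always write $\varphi(t):=tg(t)$. The norm $\norm\cdot_\bv$ is the sum of the supremum norm and the total variation on $[0,1]$. Fix an arbitrary constant $V\geq3$.

\begin{defi}[\textbf{Low-pass filters}]\label{def:filter}
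The class $\GG_n$ consists of all $g$ such that
\begin{enumerate}
\item[(i)] $\norm\varphi_\bv\leq V$ and $\norm g_\bv\leq Vn$;
\item[(ii)] if $\varphi(t)>\frac12$, then $\varphi(t')\geq\frac12$ for all $t'\in[Vt,1]$.
\end{enumerate}
\end{defi}

Condition (ii) holds if $\varphi$ is nondecreasing. For $V$ large enough, it also holds for every regularization function of qualification $q>0$ in the sense of \cite{BM}, since these satisfy $|\varphi(t)|\leq Ct/\lam$ and $|1-\varphi(t)|\leq C(\lam/t)^q$. For suitable $V$, the class $\GG_n$ contains Tikhonov regularization, iterated Tikhonov regularization of any fixed order, spectral cut-off, Landweber iteration (gradient descent) and gradient flow, with any parameter $\lam\geq1/n$. It also contains all convex combinations of these. Tikhonov regularization and spectral cut-off are included for every $V\geq3$.

For upper rates we use the following case of \cite[Theorem 3.4]{BM}.

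\begin{prop}\label{pr:BM}
Let $r,R,\beta>0$ and $b>1$. A regularization method of qualification at least $r+s$, with a suitable $\lam_n\asymp n^{-b/(2br+b+1)}$, has $\E\norm{B_\nu^s(\hat f-f)}^2=O(a_n(r)^2)$. This holds uniformly over all $\nu$ for which the $j$-th eigenvalue of $B_\nu$ is at most $\beta j^{-b}$ for all $j$, and over all $f\in\Omega_\nu(r,R)$.
\end{prop}

This applies to spectral cut-off for all $r$, and to Tikhonov regularization for $r\leq\frac12$.

\section{Main results: upper and lower rates under perturbed designs}\label{se:main}

Our lower bounds concern one target at a time, and the most favorable choice of the filter.

\begin{defi}[Oracle error and convergence exponent]
For a sample of size $n$ with target $f$ and design $\nu$, put
\[
\err_n(f,\nu):=\inf_{g\in\GG_n}\norm{B_\nu^s(f_\z^g-f)}\,,\qquad
\vartheta^*(f,\nu):=\sup\big\{\theta:\err_n(f,\nu)=O_\PP(n^{-\theta})\big\}\,.
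\]
\end{defi}

The infimum is taken after the data are drawn. A lower bound on $\err_n$ therefore applies to cross-validation, to Lepski's method and to any other rule for selecting a filter in $\GG_n$. Probability bounds for $\err_n$ mean that the inequality holds on a measurable event of the stated probability.

The first theorem shows that the source exponent determines the convergence exponent.

\begin{theo}\label{th:converse}
Let Assumption~\ref{as:eig} hold, and let $\nu=\nu_p$ with $p\in\DD$. If $0<r(f,\nu)<\infty$, then $\vartheta^*(f,\nu)=\vartheta(r(f,\nu))$. If $r(f,\nu)=\infty$, then $\vartheta^*(f,\nu)\geq\frac12$.
\end{theo}

The next theorem needs no condition on the eigenvalues.

\begin{theo}[Generic designs]\label{th:generic}
Let Assumption~\ref{as:weak} hold, and let $\mathcal F\subset\h$ be countable. For generic $p\in\DD$, the identity
\begin{equation}\label{eq:collapse}
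r(f,\nu_p)=\min\big(r(f,\nu_0),\tfrac12\big)
\end{equation}
holds simultaneously for all nonzero $f$ such that $r(f,\nu_0)\neq\frac12$ or $f\in\mathcal F$. In particular,
\[
\Ran B_{\nu_0}^r\cap\Ran B_{\nu_p}^{r'}=\{0\}\qquad\text{for all }r,r'>\tfrac12\,.
\]
\end{theo}

Some exception at $r(f,\nu_0)=\frac12$ is unavoidable, because the eigenvectors of $B_{\nu_p}$ have infinite source exponent relative to $\nu_p$. The set $\mathcal F$ ensures that any given target is covered. Together with Proposition~\ref{pr:BM}, the two theorems immediately give the following.

\begin{cor}\label{co:tikh}
Let Assumptions~\ref{as:eig} and~\ref{as:weak} hold. For generic $p\in\DD$ and all $f$ as in Theorem~\ref{th:generic} with $r(f,\nu_0)>0$,
\[
\vartheta^*(f,\nu_p)=\vartheta\big(\min(r(f,\nu_0),\tfrac12)\big)\,.
\]
The exponent is unchanged if $\GG_n$ is reduced to the Tikhonov filters.
\end{cor}

The lower bound in this corollary is weak in the terminology of \cite{BM}, since it holds along a subsequence of sample sizes. Strong diffuseness gives bounds at all sample sizes.

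\begin{theo}[Strong lower rates]\label{th:strong}
Let Assumptions~\ref{as:eig} and~\ref{as:strong} hold.
\begin{enumerate}
\item[(i)] For every nonzero $f\in\Ran B^{1/2}$ and every $\eps\in(0,\frac12)$, there are $c>0$ and designs $\nu^{(n)}$ with $|d\nu^{(n)}/d\nu_0-1|\leq\eps$ such that
\[
\PP\big[\err_n(f,\nu^{(n)})\geq c\,a_n(\tfrac12)\big]\longrightarrow1\,.
\]
\item[(ii)] There are a random function $W$ with $\norm W_\infty\leq1$ and a constant $C_b$, depending only on $b$, with the following property. Let $p_0\in\DD$ and $0<\eps<\min(1,\essinf p_0)$. Then almost every realization of $p=p_0+\eps W$ satisfies
\[
\PP\big[\err_n(f,\nu_p)\geq(\log n)^{-C_b}\,a_n(\tfrac12)\big]\longrightarrow1
\]
for all nonzero $f$ with $r(f,\nu_0)>\frac12$.
\end{enumerate}
In both cases, Tikhonov regularization has root mean squared error $O(a_n(\frac12))$.
\end{theo}

We finally turn to classical smoothness. Let $\X$ be the torus $\R^D/\mathbb Z^D$, with $\nu_0$ uniform. Let $K$ be translation invariant, with Fourier coefficients of order $(1+|\xi|)^{-2m}$, where $m>D/2$. Then $b=2m/D$, and $\Ran L^\theta$ is the Sobolev space $H^{2m\theta}$. For noninteger $\gamma>0$, let $\DD_\gamma$ be the set of strictly positive functions in the closure of $C^\infty$ in $C^\gamma$, with the topology of $C^\gamma$.

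\begin{theo}[H\"older designs]\label{th:holder}
In this setting, put $r_\gamma:=\frac12+\frac{\gamma}{2m}$. For all $p\in\DD_\gamma$ and $f\in\h$,
\[
r(f,\nu_p)\geq\min\big(r(f,\nu_0),r_\gamma\big)\,.
\]
For generic $p\in\DD_\gamma$, equality holds for all nonzero $f$ with $r(f,\nu_0)\neq r_\gamma$.
\end{theo}

To read this in classical terms, let $m_f:=\sup\{a:Af\in H^a\}$ for $f\neq0$, and suppose that $m_f>m$ and $m_f\neq2m+\gamma$. By Theorem~\ref{th:converse}, the generic exponents for prediction and reconstruction are exactly
\[
\frac{m_*}{2m_*+D}\quad\text{and}\quad\frac{m_*-m}{2m_*+D}\,,\qquad m_*:=\min(m_f,2m+\gamma)\,.
\]

\section{Discussion}\label{se:disc}

{\em The loss is due to the method.} If $f\in\Ran B^r$ and $\nu_0$ is known, the rate $a_n(r)$ remains attainable under every $\nu_p$. Let $\hat f$ be the least squares estimator on the span of $e_1,\ldots,e_N$ (cf.\ \cite{Helin}), with $N\asymp n^{1/(2br+b+1)}$, and let $f_N$ be the projection of $f$ onto this span. By Lemma~\ref{le:conc}(a) with $\tau=\mu_N$ and $\delta$ small, with probability tending to one the forms $B_\x$ and $B$ are comparable on the span, and $\norm{B_\x^{1/2}(f-f_N)}\leq C\mu_N^{r+1/2}$. Hence
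\[
\norm{B^s(\hat f-f_N)}\leq\mu_N^{s-1/2}\,O_\PP\big(\mu_N^{r+1/2}+\sqrt{N/n}\big)=O_\PP(a_n(r))\,,
\]
and $\norm{B^s(f-f_N)}$ is of the same order. So on design-independent classes with $r>\frac12$, low-pass spectral methods are suboptimal by a power of $n$.

{\em The design can also create regularity.} Suppose that $\inf K>0$, and let $f=S^\star u$ with $u\in\DD$ arbitrarily rough. Then $p:=u/(Af)$ belongs to $\DD$ and $B_pf=S^\star u=f$, so that $r(f,\nu_p)=\infty$. Up to order $\frac12$, a source condition is a property of the target which all comparable designs agree on. Beyond this order, it expresses a match between the target and the density.

{\em On the assumptions.} Diffuseness cannot simply be dropped. If $\X$ is countable and the $F_x$ are orthonormal, then all $B_p$ commute and have the same source spaces of every order. On the other hand, for severely ill-posed problems the collapse \eqref{eq:collapse} needs no roughness. Take a heat kernel on the circle, $f=S^\star1$ and $p(x)=2+\cos2\pi x$. The Fourier coefficients of $1/p$ decay only geometrically, so Lemma~\ref{le:change} gives $r(f,\nu_p)=\frac12$, whereas $r(f,\nu_0)=\infty$.

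{\em Scope of the lower bounds.} The total variation in Definition~\ref{def:filter} serves only to make the bounds uniform in $g$. For a filter which does not depend on $\y$, supremum norms suffice, with Chebyshev's inequality in place of Lemma~\ref{le:abel}. Thus every regularization function of positive qualification is covered for every a priori choice $\lam\geq1/n$. We do not treat smaller $\lam$, conjugate gradients, or the selection of individual eigenvectors. The exponent $C_b$ has not been optimized.

\section{Proof of the Lower Rate for a Given Design}\label{se:lower}

In this section $\nu$ is a design such that $B_\nu$ is injective, with eigenvalues $\mu_j(\nu)\in[\alpha j^{-b},\beta j^{-b}]$. We write $\Delta:=B_\x-B_\nu$. The eigenpairs of $B_\x$ with positive eigenvalue are $(t_j,\hat e_j)$, with $t_j$ nonincreasing. Given $\rho,R>0$, the letters $c,C$ denote positive constants depending only on $b,\alpha,\beta,\rho,R,\sigma,V$.

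\subsection{Concentration inequalities}
The next two lemmata are proved in the Appendix.

\begin{lem}\label{le:conc}
Let $\rho>0$, $\tau\in(0,1]$, $\delta\in(0,\frac14]$ and $\lam_0:=(\log n)^2/n$. For $n\geq C$, the following hold with probability at least
$1-n^{-1}(C\delta^{-2}\tau^{-1-1/b}+\tau^{-2\rho-1}+1)$:
\begin{enumerate}
\item[(a)] $\norm{(B_\nu+\tau)^{-1}\Delta}\leq\delta$ and $\norm\Delta\leq\tau^{\rho+1/2}$;
\item[(b)] for $t\in[\tau,1]$ and $a\in\{\frac12,\rho,\rho+\frac12\}$, the operator $(B_\x+t)^a(B_\nu+t)^{-a}$ and its inverse have norm at most $C$;
\item[(c)] $\frac12\mu_j(\nu)\leq t_j\leq2\mu_j(\nu)$ whenever $\mu_j(\nu)\geq\tau$;
\item[(d)] $(B_\x+\lam_0)^{-1}\leq2(B_\nu+\lam_0)^{-1}$.
\end{enumerate}
\end{lem}

\begin{lem}\label{le:abel}
Let $U_1,\ldots,U_J$ be independent centered random variables, and let $1\geq t_1\geq\cdots\geq t_J\geq0$ be deterministic. With probability at least $1-(\log n)^{-2}$, all functions $\chi$ of bounded variation satisfy
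\[
\Big|\sum_j\chi(t_j)U_j\Big|\leq\norm\chi_\bv\,(\log n)\Big(\sum_j\E U_j^2\Big)^{1/2}.
\]
\end{lem}

\subsection{From spectral mass to a lower bound}
The following proposition is the statistical part of all our lower bounds. Its hypothesis involves only the population operator.

\begin{prop}\label{pr:main}
Let $\rho,R>0$ and $\lam:=n^{-b/(2b\rho+b+1)}$. There is $c_0=c_0(b,\rho)>0$, bounded away from zero for $\rho$ in compact subsets of $(0,\infty)$, with the following property. If $f\in\Omega_\nu(\rho,R)$, $2\leq M\leq n^{c_0}$ and
\begin{equation}\label{eq:mass}
\norm{\one_{[\lam/M,\lam M]}(B_\nu)f}\geq\lam^\rho/M\,,
\end{equation}
then
\[
\PP\big[\err_n(f,\nu)\geq c\,M^{-3\rho-8}a_n(\rho)\big]\geq1-o(1)\,.
\]
The term $o(1)$ is uniform in $\nu$, $f$ and $M$.
\end{prop}

\begin{proof}
Condition \eqref{eq:mass} persists when $M$ is increased, so we may assume that $M$ exceeds any given constant. Put
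\[
k:=2\rho+5\,,\qquad\tau_-:=\lam M^{-k}\,,\qquad\tau_+:=\lam M^k\,,
\]
and note that $n^{-1}=\lam^{2\rho+1+1/b}$. Call a quantity \emph{negligible} if its absolute value is at most $C\lam^\rho M^{C'}n^{-c'}$, where $C',c'>0$ depend only on $b$ and, continuously, on $\rho$. Finitely many such quantities occur below. We take $c_0$ so small that each of them is $o(\lam^\rho M^{-k})$, that $\tau_+\leq\lam^{1/2}$, and that the event of Lemma~\ref{le:conc} with $\tau=\tau_-$ and $\delta=\lam^{\rho/2}$ has probability tending to one. The last requirement can be met because the complement has probability at most
\[
CM^{2k}\lam^\rho+M^{k(2\rho+1)}\lam^{1/b}+n^{-1}\,.
\]
From now on we condition on a sample $\x$ in this event. By (b),
\begin{equation}\label{eq:empsource}
\norm{(B_\x+t)^{-\rho}f}\leq C\qquad\text{for }\tau_-\leq t\leq1\,.
\end{equation}
Given $\x$, the vector $\xi:=S_\x^\star\y-B_\x f$ is centered Gaussian with covariance $\sigma^2B_\x/n$. Thus
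\[
f_\z^g-f=(\varphi(B_\x)-I)f+g(B_\x)\xi\,,\qquad\xi=\frac\sigma{\sqrt n}\sum_j\sqrt{t_j}\,\zeta_j\hat e_j\,,
\]
with i.i.d.\ standard normal $\zeta_j$.

{\bf Step 1: A band which carries signal.} Let $P_-,P,P_+$ be the spectral projections of $B_\x$ for $[0,\tau_-)$, $[\tau_-,\tau_+]$ and $(\tau_+,\infty)$. Let $z$ be the unit vector in the direction of $\one_{[\lam/M,\lam M]}(B_\nu)f$, so that $\inner{f,z}\geq\lam^\rho/M$. By \eqref{eq:empsource}, $\norm{P_-f}\leq C\lam^\rho$. By (b),
\[
\norm{P_-z}\leq(2\tau_-)^{1/2}\norm{(B_\x+\tau_-)^{-1/2}z}\leq C(\tau_-M/\lam)^{1/2}\leq CM^{-2}\,.
\]
Using \eqref{eq:empsource} and (b) again,
\[
|\inner{P_+f,z}|\leq\norm{(B_\x+\lam)^{-\rho}f}\,\tau_+^{-1/2}\norm{(B_\x+\lam)^{\rho+1/2}z}
\leq C\tau_+^{-1/2}(\lam M)^{\rho+1/2}=C\lam^\rho M^{-2}\,.
\]
Since $M$ is large, it follows that
\begin{equation}\label{eq:signal}
\norm{Pf}\geq\inner{Pf,z}\geq\lam^\rho/(2M)\,.
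\end{equation}

{\bf Step 2: A band which carries noise.} Let $\ell:=\lfloor\frac12(\alpha/(2V\tau_+))^{1/b}\rfloor$ and $J:=\{\ell+1,\ldots,2\ell\}$. Then $\ell\asymp\tau_+^{-1/b}\to\infty$, and (c) gives
\[
V\tau_+\leq t_j\leq C\tau_+\qquad\text{for }j\in J\,.
\]
Let $P_J$ be the projection onto the span of $\{\hat e_j:j\in J\}$. By Definition~\ref{def:filter}(ii), every $g\in\GG_n$ satisfies at least one of
\[
\text{(A)}\quad\varphi\leq\tfrac12\text{ on }[\tau_-,\tau_+]\,,\qquad\qquad
\text{(B)}\quad\varphi(t_j)\geq\tfrac12\text{ for all }j\in J\,.
\]
We shall test the error against two unit vectors which do not depend on $g$:
\[
w_A:=Pf/\norm{Pf}\,,\qquad w_B:=\ell^{-1/2}\sum_{j\in J}\sign(\zeta_j)\hat e_j\,.
\]

{\bf Step 3: Passing to the population norm.} Put $\Pi:=B_\nu(B_\nu+\tau_-)^{-1}$ and $\Pi_\x:=B_\x(B_\x+\tau_-)^{-1}$. Since $t/(t+\tau_-)\leq(t/\tau_-)^s$, every unit vector $w$ satisfies
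\begin{equation}\label{eq:test}
\norm{B_\nu^s(f_\z^g-f)}\geq\tau_-^s\,|\inner{\Pi(f_\z^g-f),w}|\,.
\end{equation}
The resolvent identity gives $\Pi_\x-\Pi=\tau_-(B_\nu+\tau_-)^{-1}\Delta(B_\x+\tau_-)^{-1}$. By (a), we get $\norm{\Pi_\x-\Pi}\leq\lam^{\rho/2}$ and, for all $g\in\GG_n$,
\begin{equation}\label{eq:leak}
\norm{(\Pi_\x-\Pi)(\varphi(B_\x)-I)f}\leq C\min\big(\tau_-\lam^{\rho/2},\tau_-^{\rho+1/2}\big)\norm{(B_\x+\tau_-)^{-1}f}\,.
\end{equation}
By \eqref{eq:empsource}, the last norm is at most $C\max(\tau_-^{\rho-1},1)$. So \eqref{eq:leak} is at most $C\lam^\rho(\lam^{\rho/2}+\lam^{1/2})$, which is negligible.

Next, we claim that with probability tending to one,
\begin{equation}\label{eq:cross}
\sup_{g\in\GG_n}|\inner{g(B_\x)\xi,\Pi w_A}|\quad\text{and}\quad
\sup_{g\in\GG_n}|\inner{g(B_\x)(I-P_J)\xi,\Pi w_B}|\quad\text{are negligible.}
\end{equation}
Both inner products have the form $\sum_j\chi(t_j)U_j$, where
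\[
\chi(t):=(t+\lam_0)g(t)\,,\qquad U_j:=\frac\sigma{\sqrt n}\,\frac{\sqrt{t_j}}{t_j+\lam_0}\,\inner{\hat e_j,\Pi w}\,\zeta_j\,.
\]
For $w=w_A$ the sum runs over all $j$. For $w=w_B$ it runs over $j\notin J$, and we also condition on $(\zeta_j)_{j\in J}$. In either case the $U_j$ are independent and centered. By (d),
\[
\sum_j\E U_j^2\leq\frac{\sigma^2}n\norm{(B_\x+\lam_0)^{-1/2}\Pi w}^2
\leq\frac{2\sigma^2}n\sup_{t\geq0}\frac t{(t+\tau_-)^2}\leq\frac{\sigma^2}{n\tau_-}\,.
\]
Moreover, $\norm\chi_\bv\leq V(1+\log^2n)$. Lemma~\ref{le:abel} therefore bounds both suprema by $C(\log n)^3M^{k/2}\lam^{\rho+1/(2b)}$, which proves \eqref{eq:cross}.

{\bf Step 4: The two cases.} Suppose that $g$ satisfies (A). On $[\tau_-,\tau_+]$ we have $t/(t+\tau_-)\geq\frac12$ and $1-\varphi\geq\frac12$. Hence, by \eqref{eq:signal},
\[
\inner{\Pi_\x(I-\varphi(B_\x))f,w_A}\geq\tfrac14\norm{Pf}\geq\lam^\rho/(8M)\,.
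\]
With \eqref{eq:leak} and \eqref{eq:cross}, this yields $|\inner{\Pi(f_\z^g-f),w_A}|\geq c\lam^\rho/M$ for large $n$.

Suppose that $g$ satisfies (B). With probability tending to one, $\sum_{j\in J}|\zeta_j|\geq\ell/2$ and $\sum_{j\in J}\zeta_j^2\leq2\ell$. Then
\[
\inner{\Pi_\x g(B_\x)P_J\xi,w_B}=\frac\sigma{\sqrt{n\ell}}\sum_{j\in J}\frac{t_j}{t_j+\tau_-}\,\frac{\varphi(t_j)}{\sqrt{t_j}}\,|\zeta_j|
\geq c\sqrt{\frac\ell{n\tau_+}}\geq c\lam^\rho M^{-k}\,.
\]
Also $\norm{g(B_\x)P_J\xi}\leq C(\ell/(n\tau_+))^{1/2}\leq C\lam^\rho$. Replacing $\Pi_\x$ by $\Pi$ therefore changes the left side by at most $C\lam^{3\rho/2}$, which is negligible. The only term not yet controlled is
\[
\inner{\Pi_\x(\varphi(B_\x)-I)f,w_B}=\ell^{-1/2}\sum_{j\in J}(\varphi(t_j)-1)\frac{t_j}{t_j+\tau_-}\inner{f,\hat e_j}\sign(\zeta_j)\,.
\]
By \eqref{eq:empsource}, $\norm{P_Jf}\leq C\tau_+^\rho$. Lemma~\ref{le:abel} shows that, with probability tending to one, this term is at most $C(\log n)\tau_+^{\rho+1/(2b)}$ in absolute value for all $g\in\GG_n$. So it is negligible. With \eqref{eq:leak} and \eqref{eq:cross}, we obtain $|\inner{\Pi(f_\z^g-f),w_B}|\geq c\lam^\rho M^{-k}$ for large $n$.

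None of the events used depends on $g$. On their intersection, \eqref{eq:test} gives
\[
\err_n(f,\nu)\geq c\,\lam^{\rho+s}M^{-k(1+s)}\geq c\,M^{-3\rho-8}a_n(\rho)\,.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:converse}}
By the min-max principle, $\nu_p$ inherits the eigenvalue decay of $\nu_0$, with other constants. Put $r:=r(f,\nu)$. Proposition~\ref{pr:BM} for spectral cut-off gives $\vartheta^*(f,\nu)\geq\vartheta(\rho)$ for all $0<\rho<r$. This settles the case $r=\infty$, and gives one inequality for $r<\infty$.

For the other inequality, take a small $\eta>0$ and put $\rho:=r-\eta$. Then $f\in\Omega_\nu(\rho,R)$ for some $R$. Since $f\notin\Ran B_\nu^{r+\eta}$, there are infinitely many $t\in\{2^{-i}:i\geq0\}$ with
\[
\norm{\one_{(t/2,t]}(B_\nu)f}\geq t^{r+2\eta}=t^{\rho+3\eta}\,.
\]
For each small such $t$, choose $n$ so that $\lam=n^{-b/(2b\rho+b+1)}$ lies in $[t/2,t]$. Then \eqref{eq:mass} holds with $M=\lam^{-3\eta}\leq n^{3\eta}$, and $3\eta\leq c_0(b,\rho)$ if $\eta$ is small. Along these sample sizes, Proposition~\ref{pr:main} gives
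\[
\err_n(f,\nu)\geq c\,n^{-\vartheta(r-\eta)-3\eta(3r+8)}
\]
with probability tending to one. Letting $\eta\to0$ proves $\vartheta^*(f,\nu)\leq\vartheta(r)$.\qed

\section{Proof of the Results on Perturbed Designs}\label{se:design}

\subsection{Change of design}
For $p\in\DD$, let $E_p$ be $E$ with the norm $\norm v_{(p)}:=(\int v^2p\,d\nu_0)^{1/2}$. Let $S_p$ be $S$ regarded as an operator into $E_p$. Then
\[
S_p^\star v=S^\star(pv)\,,\qquad B_p=S_p^\star S_p\,,\qquad L_pv:=S_pS_p^\star v=L(pv)\,.
\]

\begin{lem}\label{le:change}
Let $\Lambda^{-1}\leq p\leq\Lambda$.
\begin{enumerate}
\item[(i)] For $r\in[0,\frac12]$, we have $\Ran B_p^r=\Ran B^r$ and $\norm{B_p^{-r}f}\leq\Lambda^r\norm{B^{-r}f}$.
\item[(ii)] Every $f\in\Ran B^{1/2}$ has unique representations $f=S^\star u=S^\star(pv)$ with $u,v\in E$. They satisfy
\[
u=P_E(pv)\,,\qquad\norm u_2=\norm{B^{-1/2}f}\,,\qquad\norm v_{(p)}=\norm{B_p^{-1/2}f}\,.
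\]
For $\theta>0$, we have $f\in\Ran B_p^{1/2+\theta}$ if and only if $v\in\Ran L_p^\theta$.
\item[(iii)] For $r\geq0$, we have $f\in\Ran B_p^r$ if and only if $Sf\in\Ran L_p^{r+1/2}$. For $\theta\in(0,1]$, we have $\Ran L_p^\theta=\Ran L^\theta$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $\Lambda^{-1}B\leq B_p\leq\Lambda B$. By operator monotonicity, $\Lambda^{-2r}B^{2r}\leq B_p^{2r}\leq\Lambda^{2r}B^{2r}$ for $2r\leq1$. Douglas' range inclusion lemma (see \cite{FW}) gives (i).

The polar decomposition reads $S_p=UB_p^{1/2}$, with $U:\h\to E_p$ unitary. Hence $S_p^\star=B_p^{1/2}U^\star$ and $L_p=UB_pU^\star$. Together with $\ker S^\star=E^\perp$, this gives (ii) and the first claim of (iii).

By (i), $\Ran L_p=S(\Ran B_p^{1/2})$ does not depend on $p$, up to equivalence of norms. Neither does $E_p$. The same is then true of the complex interpolation spaces $[E_p,\Ran L_p]_\theta=\Ran L_p^\theta$.
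\end{proof}

The lemma explains the mechanism. Regularity beyond order $\frac12$ under both designs requires that $v$ and $P_E(pv)$ are both regular. We prevent this by letting $p$ oscillate.

\subsection{Proof of Theorem~\ref{th:generic}}

\begin{lem}\label{le:nowhere}
Let Assumption~\ref{as:weak} hold, and let $\UU,\VV\subset E$ be compact, with $0\notin\VV$. Then
\[
Z(\UU,\VV):=\{p\in\DD:P_E(pv)\in\UU\text{ for some }v\in\VV\}
\]
is closed in $\DD$ and has empty interior.
\end{lem}

\begin{proof}
Closedness follows from compactness. Fix $p_0\in\DD$ and $0<\eps<\min(1,\essinf p_0)$. We construct $p\notin Z(\UU,\VV)$ with $\norm{p-p_0}_\infty\leq\eps$.

For $v\in\VV$, take $(\Psi_k)$ from Assumption~\ref{as:weak}, and put $c_v:=\inf_k\int|v\Psi_k|\,d\nu_0$. Along a subsequence, $\sign(v\Psi_k)$ has a weak$^*$ limit $q_\infty$ in $L^\infty(\nu_0)$. The functions $q_k:=\frac12(\sign(v\Psi_k)-q_\infty)$ are bounded by one and weak$^*$ null. Since $\inner{q_\infty v,\Psi_k}_2\to0$, we have $\inner{q_kv,\Psi_k}_2\geq c_v/3$ after discarding finitely many terms. Consequently,
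\[
\inner{q_kw,\Psi_k}_2\geq c_v/6\qquad\text{whenever }\norm{w-v}_2<c_v/6\,.
\]
Cover $\VV$ by finitely many of these balls, with centers $v_1,\ldots,v_I$. Put $c:=\min_ic_{v_i}/6$ and $\eta:=\eps c/(4I)$.

For $i=1,\ldots,I$ in turn, choose a term $(q^i,\Psi^i)$ of the sequence attached to $v_i$ so far out that the numbers
\[
\inner{u,\Psi^i}_2\,,\qquad\inner{p_0w,\Psi^i}_2\,,\qquad\inner{q^{i'}w,\Psi^i}_2\,,\qquad\inner{q^iw,\Psi^{i'}}_2
\]
have absolute value at most $\eta$, for all $u\in\UU$, $w\in\VV$ and $i'<i$. For the first three, this is possible because a weakly null sequence tends to zero uniformly on compact subsets of $L^2(\nu_0)$. For the fourth, we use that a bounded weak$^*$ null sequence tends to zero uniformly on the compact set $\VV\Psi^{i'}\subset L^1(\nu_0)$.

Put $p:=p_0+\frac\eps I\sum_iq^i$. If $w\in\VV$ lies in the $i$-th ball and $u\in\UU$, then
\[
\inner{P_E(pw)-u,\Psi^i}_2=\inner{pw-u,\Psi^i}_2\geq\eps c/I-3\eta>0\,.
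\]
Hence $p\notin Z(\UU,\VV)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:generic}]
For integers $l\geq1$, consider the compact sets
\[
\UU_l:=\{L^{1/l}w:\norm w_2\leq l\}\,,\qquad\VV_l:=\{v\in\UU_l:\norm v_2\geq1/l\}\,.
\]
They increase with $l$, because $\norm L\leq1$. By Lemma~\ref{le:nowhere}, a generic $p$ lies in none of the sets $Z(\UU_l,\VV_l)$, and in none of the sets $Z(\{u\},\VV_l)$ with $u\in E$ and $S^\star u\in\mathcal F$. Fix such a $p$, and let $f$ be as in the theorem.

By Lemma~\ref{le:change}(i), $\min(r(f,\nu_p),\frac12)=\min(r(f,\nu_0),\frac12)$. So it suffices to exclude $r(f,\nu_p)>\frac12$. In that case, Lemma~\ref{le:change}(ii) and (iii) give $f=S^\star u$ with $u=P_E(pv)$, where $v\in\VV_l$ for all large $l$. Either $f\in\mathcal F$, or $r(f,\nu_0)>\frac12$ and then $u\in\UU_l$ for all large $l$. Both alternatives contradict the choice of $p$.
\end{proof}

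\subsection{Proof of Theorem~\ref{th:strong}}
The upper rate follows from Lemma~\ref{le:change}(i) and Proposition~\ref{pr:BM}. For the lower rates, we verify \eqref{eq:mass} with $\rho=\frac12$, so that $\lam=n^{-b/(2b+1)}$. The next lemma shows that an oscillating term in the density moves spectral mass of $f$ to a prescribed scale. Let $Q_d$ be the orthogonal projection of $L^2(\nu_0)$ onto the span of $\psi_1,\ldots,\psi_d$.

\begin{lem}\label{le:transfer}
Let $p=p'+\delta q$, where $\Lambda^{-1}\leq p\leq\Lambda$, $|q|\leq1$ and $0<\delta\leq1$. Let $f=S^\star u=S^\star(pv)$ with $u,v\in E$. Let $\Psi$ be a unit vector in the span of $\psi_1,\ldots,\psi_N$, and let $v_*=Sh_*$ with $h_*\in\h$. Then, for all $d\geq0$ and $0<t\leq\tau$,
\begin{multline*}
\mu_N^{-1/2}\norm{\one_{[t,\tau]}(B_p)f}\geq
\delta\Big(\inner{qv_*,\Psi}_2-\Lambda\norm{v-v_*}_2-\sqrt{\Lambda\tau}\,\norm{h_*}\Big)\\
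-|\inner{u,\Psi}_2|-C_\Lambda\norm u_2\Big(\norm{Q_d(p'\Psi)}_2+\sqrt{\frac{\mu_{d+1}}\tau}+\frac t{\mu_N}\Big)\,.
\end{multline*}
\end{lem}

\begin{proof}
Write $\Psi=Sz$. Then $\norm z\leq\mu_N^{-1/2}$ and $\norm{B^{-1/2}z}\leq\mu_N^{-1}$. By Lemma~\ref{le:change}(i),
\begin{equation}\label{eq:t1}
|\inner{\one_{[0,t)}(B_p)f,z}|\leq t\,\norm{B_p^{-1/2}f}\,\norm{B_p^{-1/2}z}\leq\Lambda\norm u_2\,t/\mu_N\,.
\end{equation}
Put $v_\tau:=\one_{(\tau,\infty)}(L_p)v$. Since $\one_{(\tau,\infty)}(B_p)f=S^\star(pv_\tau)$, we have
\begin{equation}\label{eq:t2}
-\inner{\one_{[0,\tau]}(B_p)f,z}=\delta\inner{qv_\tau,\Psi}_2+\inner{v_\tau,p'\Psi}_2-\inner{u,\Psi}_2\,.
\end{equation}
For the first term on the right, write $v_\tau-v_*=\one_{(\tau,\infty)}(L_p)(v-v_*)-S\one_{[0,\tau]}(B_p)h_*$. Estimating in $E_p$ and comparing norms gives
\[
|\inner{q(v_\tau-v_*),\Psi}_2|\leq\norm{v_\tau-v_*}_2\leq\Lambda\norm{v-v_*}_2+\sqrt{\Lambda\tau}\,\norm{h_*}\,.
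\]
For the second term, note that $\norm{v_\tau}_2\leq\Lambda\norm u_2$. Moreover, $v_\tau=Sh$ with $h=B_p^{-1}\one_{(\tau,\infty)}(B_p)f$, and $\norm h\leq\sqrt{\Lambda/\tau}\,\norm u_2$. Since $\norm{(I-Q_d)S}=\mu_{d+1}^{1/2}$ and $\norm{p'}_\infty\leq\Lambda+1$,
\[
|\inner{v_\tau,p'\Psi}_2|\leq\Lambda\norm u_2\norm{Q_d(p'\Psi)}_2+(\Lambda+1)\sqrt{\Lambda\mu_{d+1}/\tau}\,\norm u_2\,.
\]
Insert these bounds in \eqref{eq:t2}, and use \eqref{eq:t1} together with $\norm z\leq\mu_N^{-1/2}$.
\end{proof}

We now choose the test functions. Let $v_*\in E$ be nonzero, and consider the $2^N$ functions $\Psi=N^{-1/2}\sum_{j\leq N}\pm\psi_j$. Each of them satisfies $\norm{Q_d\Psi}_2^2\leq d/N$. By Khintchine's inequality with constant $3^{-1/2}$, the average of $\int|v_*\Psi|\,d\nu_0$ over all signs is at least $\omega(v_*)/2$ for large $N$. Each of these integrals is at most $\norm{v_*}_2$. So the set
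\[
\Sigma_N(v_*):=\Big\{\Psi:\int|v_*\Psi|\,d\nu_0\geq\omega(v_*)/4\Big\}
\]
contains a proportion at least $\omega(v_*)/(4\norm{v_*}_2)$ of all sign choices. The average of $\inner{w,\Psi}_2^2$ over all signs is at most $\norm w_2^2/N$. Hence, for large $N$ and $\Psi$ uniform on $\Sigma_N(v_*)$,
\begin{equation}\label{eq:spread}
\E\inner{w,\Psi}_2^2\leq C_{v_*}\norm w_2^2/N\qquad\text{for all }w\in L^2(\nu_0)\,.
\end{equation}
Note also that $\omega$ is $1$-Lipschitz for $\norm\cdot_2$, by the Cauchy--Schwarz inequality.

\begin{proof}[Proof of part (i)]
Write $f=S^\star u$ with $u\in E$ nonzero. Since $\omega(u)>0$, there is a nonzero $v_*\in\Ran S$ with $\norm{u-v_*}_2\leq\omega(v_*)/64$. Fix $\delta\in(0,\eps/4]$ with $2\delta\norm u_2\leq\omega(v_*)/64$.

Given $n$, let $N:=\lceil\lam^{-1/b}\rceil$, so that $\mu_N\asymp\lam$. By \eqref{eq:spread}, some $\Psi\in\Sigma_N(v_*)$ has $\inner{u,\Psi}_2=O(N^{-1/2})$. Put
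\[
q:=\sign(v_*\Psi)\,,\qquad p:=1+\delta q\,,\qquad\nu^{(n)}:=\nu_p\,.
\]
The density of $\nu^{(n)}$ differs from one by at most $2\delta/(1-\delta)\leq\eps$. From $u=v+\delta P_E(qv)$ we get $\norm{v-u}_2\leq2\delta\norm u_2$, and hence $\norm{v-v_*}_2\leq\omega(v_*)/32$.

For a constant $T\geq2$, apply Lemma~\ref{le:transfer} with
\[
\Lambda=2\,,\qquad p'=1\,,\qquad d=\lfloor N/T\rfloor\,,\qquad\tau=T\mu_{d+1}\,,\qquad t=\mu_N/T\,.
\]
Its right side is at least $\frac3{16}\delta\,\omega(v_*)-o(1)-C\norm u_2T^{-1/2}$. Fix $T$ so large that this is bounded below by a positive constant for large $n$. Both $t$ and $\tau$ are of order $\lam$, and $\int p\,d\nu_0\in[\frac12,2]$. Thus \eqref{eq:mass} holds for $\nu^{(n)}$ with $\rho=\frac12$ and with $M$ independent of $n$. By Lemma~\ref{le:change}(i) and the min-max principle, the radius $R$ and the eigenvalue constants of $\nu^{(n)}$ can also be chosen independently of $n$. Proposition~\ref{pr:main} gives the claim.
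\end{proof}

\begin{proof}[Proof of part (ii)]
Let $v_i=Sh_i$, $i\geq1$, be nonzero and dense in $E$. Choose $k_i\geq2$ so that \eqref{eq:spread} holds for $v_i$ and all $N\geq2^{k_i}$. For $i\geq1$ and $k\geq k_i$, draw $\Psi_{ik}$ independently and uniformly from $\Sigma_{2^k}(v_i)$. Put
\[
q_{ik}:=\sign(v_i\Psi_{ik})\,,\qquad W:=\sum_{i\geq1}\sum_{k\geq k_i}2^{-i-1}k^{-2}q_{ik}\,.
\]
Then $\norm W_\infty\leq1$, and $p=p_0+\eps W$ takes values in $[\Lambda^{-1},\Lambda]$ for a deterministic $\Lambda$. Define
\[
\delta_{ik}:=\eps2^{-i-1}k^{-2}\,,\qquad p'_{ik}:=p-\delta_{ik}q_{ik}\,,\qquad d_k:=\lfloor2^kk^{-8}\rfloor\,.
\]
The function $p'_{ik}$ is independent of $\Psi_{ik}$. Applying \eqref{eq:spread} conditionally, with $w=p'_{ik}\psi_j$ for $j\leq d_k$, gives $\E\norm{Q_{d_k}(p'_{ik}\Psi_{ik})}_2^2\leq C_ik^{-8}$. By Markov's inequality and the Borel--Cantelli lemma, almost surely
\begin{equation}\label{eq:BC}
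\text{for every $i$,}\qquad\norm{Q_{d_k}(p'_{ik}\Psi_{ik})}_2\leq k^{-3}\quad\text{for all large }k\,.
\end{equation}
This event does not involve the target. Fix a realization in it.

Now let $f\neq0$ with $r(f,\nu_0)>\frac12$, and write $f=S^\star u=S^\star(pv)$. Since $v\neq0$, there is an index $i$ with $\Lambda\norm{v-v_i}_2\leq\omega(v_i)/16$. Since $u\in\Ran L^\theta$ for some $\theta>0$,
\[
|\inner{u,\Psi_{ik}}_2|\leq\norm u_2\norm{Q_{d_k}\Psi_{ik}}_2+\norm{(I-Q_{d_k})u}_2=O\big(k^{-4}+\mu_{d_k+1}^\theta\big)=O(k^{-4})\,.
\]
Apply Lemma~\ref{le:transfer} to $p=p'_{ik}+\delta_{ik}q_{ik}$, with $\Psi=\Psi_{ik}$, $v_*=v_i$ and
\[
N=2^k\,,\qquad d=d_k\,,\qquad\tau=k^6\mu_{d+1}\,,\qquad t=k^{-3}\mu_N\,.
\]
Here $\tau\leq Ck^{8b+6}\mu_N\to0$. For large $k$, the first term on the right side is at least $\delta_{ik}\,\omega(v_i)/8$. By \eqref{eq:BC} and the bound on $\inner{u,\Psi_{ik}}_2$, the remaining terms are $O(k^{-3})$. Hence, for some $c>0$ depending on $f$ and $p$,
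\[
\norm{\one_{[t,\tau]}(B_p)f}\geq c\,k^{-2}\mu_N^{1/2}\qquad\text{for all large }k\,.
\]
For each large $n$, choose $k$ with $2^k\asymp\lam^{-1/b}$. Then \eqref{eq:mass} holds for $\nu_p$ with $\rho=\frac12$ and $M=C(\log n)^{8b+6}$. Proposition~\ref{pr:main} gives the claim with $C_b=10(8b+6)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:holder}}
Here $E=L^2(\nu_0)$. Functions in $C^\gamma$ are pointwise multipliers of $H^a$ for $0\leq a<\gamma$. This applies to both $p$ and $1/p$, so $pH^a=H^a$. We claim that
\begin{equation}\label{eq:sob}
\Ran L_p^\theta=H^{2m\theta}\qquad\text{for }0<\theta<1+\tfrac\gamma{2m}\,.
\end{equation}
For $\theta\leq1$ this is Lemma~\ref{le:change}(iii). For $\theta>1$ it follows by induction on $\lceil\theta\rceil$, from
\[
\Ran L_p^\theta=L\big(p\Ran L_p^{\theta-1}\big)=L\big(pH^{2m(\theta-1)}\big)=H^{2m\theta}\,.
\]
By Lemma~\ref{le:change}(iii), we conclude that $\min(r(f,\nu_p),r_\gamma)=\min(r(f,\nu_0),r_\gamma)$. This proves the first assertion. It remains to show that, for generic $p$, no $f\neq0$ has both source exponents larger than $r_\gamma$.

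For such an $f$, Lemma~\ref{le:change}(ii) and \eqref{eq:sob} give $u=pv$, with $v\neq0$ and $u,v\in H^a$ for some $a>\gamma$. For integers $l\geq1$, let $Z_l$ be the set of $p\in\DD_\gamma$ for which $u=pv$ has a solution with
\[
\norm u_{H^{\gamma+1/l}}\leq l\,,\qquad\norm v_{H^{\gamma+1/l}}\leq l\,,\qquad\norm v_2\geq1/l\,.
\]
These constraints define compact subsets of $L^2(\nu_0)$, so $Z_l$ is closed. It suffices to show that $Z_l$ has empty interior.

Take a smooth $p_0>0$ and $\eps>0$, and put $p_k(x):=p_0(x)+\eps k^{-\gamma}\cos(2\pi kx_1)$. Then $\norm{p_k-p_0}_{C^\gamma}\leq C\eps$, and $p_k\in\DD_\gamma$ for large $k$. Suppose that $p_k\in Z_l$, with solution $(u,v)$. Then
\[
\eps k^{-\gamma}\cos(2\pi kx_1)\,v=u-p_0v\,,
\]
and the norm of the right side in $H^{\gamma+1/l}$ is bounded independently of $k$.

On the other hand, $v$ lies within $1/(4l)$ in $L^2(\nu_0)$ of a trigonometric polynomial whose degree does not depend on $k$. For large $k$, the part of $\cos(2\pi kx_1)v$ at frequencies $|\xi|\geq k/2$ therefore has $L^2$-norm at least $(3/\sqrt2-1)/(4l)$. So the left side has norm at least $c\,\eps k^{1/l}$ in $H^{\gamma+1/l}$. Hence $p_k\notin Z_l$ for large $k$. Since smooth functions are dense in $\DD_\gamma$, this completes the proof.\qed

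\appendix

\section{Proof of Concentration Inequalities}

We use three known results. The first two are recorded in \cite[Section 5.2 and Appendix B]{BM}. For positive self-adjoint operators $T_1,T_2$ of norm at most $2$,
\begin{equation}\label{eq:opineq}
\norm{T_1^a-T_2^a}\leq C_a\norm{T_1-T_2}\qquad\text{if }a>1\,.
\end{equation}
For all bounded positive self-adjoint $T_1,T_2$, the Cordes inequality states that $\norm{T_1^aT_2^a}\leq\norm{T_1T_2}^a$ if $0\leq a\leq1$. The third result is \cite[Lemma 3.6]{RCR}: if $\eta\in(0,1)$ and $\frac9n\log\frac n\eta\leq t\leq\norm{B_\nu}$, then with probability at least $1-\eta$,
\begin{equation}\label{eq:RCR}
\norm{(B_\nu+t)^{1/2}(B_\x+t)^{-1/2}}\leq\sqrt2\,.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{le:conc}]
The operator $\Delta$ is an average of $n$ independent centered operators, and $\norm{F_x}\leq1$. Hence, in Hilbert--Schmidt norm,
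\[
\E\norm\Delta_{\mathrm{HS}}^2\leq\frac1n\,,\qquad
\E\norm{(B_\nu+\tau)^{-1}\Delta}_{\mathrm{HS}}^2\leq\frac1n\tr\big(B_\nu(B_\nu+\tau)^{-2}\big)\leq\frac Cn\,\tau^{-1-1/b}\,.
\]
Markov's inequality gives (a), and \eqref{eq:RCR} with $\eta=1/n$ and $t=\lam_0$ gives (d). The other two statements follow from (a).

For $t\geq\tau$, the operator $(B_\x+t)(B_\nu+t)^{-1}=I+\Delta(B_\nu+t)^{-1}$ is within $\frac14$ of the identity. For $a\leq1$, statement (b) follows from the Cordes inequality. For $1<a\leq\rho+\frac12$, it follows from \eqref{eq:opineq}, which gives
\[
\norm{(B_\x+t)^a-(B_\nu+t)^a}\leq C\tau^{\rho+1/2}\leq Ct^a\,.
\]
Finally, $(B_\nu+\tau)^{-1/2}\Delta(B_\nu+\tau)^{-1/2}$ is self-adjoint and similar to $(B_\nu+\tau)^{-1}\Delta$, so its norm is at most $\delta$. Thus $\pm\Delta\leq\delta(B_\nu+\tau)$. The min-max principle gives $|t_j-\mu_j(\nu)|\leq\delta(\mu_j(\nu)+\tau)$, which implies (c).
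\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:abel}]
Put $T_j:=U_1+\cdots+U_j$. Summation by parts gives
\[
\Big|\sum_j\chi(t_j)U_j\Big|=\Big|\chi(t_J)T_J+\sum_{j<J}\big(\chi(t_j)-\chi(t_{j+1})\big)T_j\Big|\leq\norm\chi_\bv\max_j|T_j|\,.
\]
The claim follows from Kolmogorov's maximal inequality.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BPR} F.~Bauer, S.~Pereverzev, and L.~Rosasco. On regularization algorithms in learning theory. {\em J. Complexity}, 23:52--72, 2007.

\bibitem{BM} G.~Blanchard and N.~M\"ucke. Optimal rates for regularization of statistical inverse learning problems. {\em Found. Comput. Math.}, 18:971--1013, 2018. Numbering refers to arXiv:1604.04054.

\bibitem{CDV} A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm. {\em Found. Comput. Math.}, 7:331--368, 2007.

\bibitem{CCL} Y.~Cheng, Z.~Chen, and Q.~Lin. Optimal confidence band for kernel gradient flow estimator. arXiv:2605.05768, 2026.

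\bibitem{DFH} L.~Dicker, D.~Foster, and D.~Hsu. Kernel ridge vs.\ principal component regression: minimax bounds and the qualification of regularization operators. {\em Electron. J. Stat.}, 11:1022--1047, 2017.

\bibitem{Fan} Jianqing Fan. Design-adaptive nonparametric regression. {\em J. Amer. Statist. Assoc.}, 87:998--1004, 1992.

\bibitem{FGS} Jun Fan, Z.-C.~Guo, and L.~Shi. Spectral algorithms under covariate shift. arXiv:2504.12625, 2025.

\bibitem{FW} P.~Fillmore and J.~Williams. On operator ranges. {\em Adv. Math.}, 7:254--281, 1971.

\bibitem{Giz} E.~Gizewski et al. On a regularization of unsupervised domain adaptation in RKHS. {\em Appl. Comput. Harmon. Anal.}, 57:201--227, 2022.

\bibitem{Helin} T.~Helin. Least squares approximations in linear statistical inverse learning problems. {\em SIAM J. Numer. Anal.}, 62, 2024.

\bibitem{HW} T.~Hohage and F.~Weidling. Characterizations of variational source conditions, converse results, and maxisets of spectral regularization methods. {\em SIAM J. Numer. Anal.}, 55:598--620, 2017.

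\bibitem{Kneip} A.~Kneip. Ordered linear smoothers. {\em Ann. Statist.}, 22:835--866, 1994.

\bibitem{LGSL} Y.~Li, W.~Gan, Z.~Shi, and Q.~Lin. Generalization error curves for analytic spectral algorithms under power-law decay. arXiv:2401.01599, 2024.

\bibitem{LZL} Y.~Li, H.~Zhang, and Q.~Lin. On the saturation effect of kernel ridge regression. In {\em International Conference on Learning Representations}, 2023.

\bibitem{LRRC} J.~Lin, A.~Rudi, L.~Rosasco, and V.~Cevher. Optimal rates for spectral algorithms with least-squares regression over Hilbert spaces. {\em Appl. Comput. Harmon. Anal.}, 48:868--890, 2020.

\bibitem{LFSG} R.-R.~Liu, J.~Fan, L.~Shi, and Z.-C.~Guo. Unbounded density ratio estimation and its application to covariate shift adaptation. arXiv:2603.29725, 2026.

\bibitem{MPW} C.~Ma, R.~Pathak, and M.~Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. {\em Ann. Statist.}, 51:738--761, 2023.

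\bibitem{Neu} A.~Neubauer. On converse and saturation results for Tikhonov regularization of linear ill-posed problems. {\em SIAM J. Numer. Anal.}, 34:517--527, 1997.

\bibitem{RR} J.~Rice and M.~Rosenblatt. Smoothing splines: regression, derivatives and deconvolution. {\em Ann. Statist.}, 11:141--156, 1983.

\bibitem{RCR} A.~Rudi, G.~Canas, and L.~Rosasco. On the sample complexity of subspace learning. In {\em Advances in Neural Information Processing Systems 26}, 2013.

\bibitem{SS} I.~Steinwart and C.~Scovel. Mercer's theorem on general domains: on the interaction between measures, kernels, and RKHSs. {\em Constr. Approx.}, 35:363--417, 2012.

\end{thebibliography}

\end{document}
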